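# Four samples are necessary and sufficient to approximately order a deep random averaging network

Claude

*Autonomous unpublished manuscript*

We study the layered Gaussian Bayesian networks of Ghoshal and Honorio, which have $L$ layers of $m$ nodes, each node being the average of its parents plus noise. We take the top layer to be centered and the parent sets to be uniformly random nonempty sets of size at most $S$, where $S\ge2$. We then hide the layer of every node, and ask how many samples $N$ are needed to estimate the layers with average error $o(L)$ as $L\to\infty$. For fixed $N$, this is possible if and only if $N\ge4$ and $L/m\to\infty$. For non-sparse networks we also allow $N$ to grow, and the condition becomes $N\ge4$ and $NL/m\to\infty$. When $L\ge6m$, three samples fail even if the learner is told which nodes share a layer. For fixed $N\ge5$ and $m\le L$, the optimal error at the worst node is $m(L/m)^{2/(N-2)}$, up to a factor $L^{o(1)}$.

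## 1 Introduction

**Motivation:** Ghoshal and Honorio [1] bound from below the number of samples needed to learn a network drawn uniformly from a layered ensemble. Their Gaussian bound decreases with the depth, and it falls below one sample when the network is much deeper than it is wide. This raises the question of whether any structure can really be learned from a bounded number of samples.

In wide networks the parent sets cannot (Section 5.2). However, the ensembles of [1] carry a second piece of structure that is usually given to the learner: the layer of each node, that is, the causal order. We show that this can be learned approximately from a bounded number of samples, and that the number is exactly four.

**Comparison with Brownian motion:** With $N$ samples, each node is a point of $\mathbb R^N$. In a deep network these points trace out a Brownian path, with the layer acting as time. Such a path avoids itself exactly when $N\ge4$, which explains why four samples suffice.

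The limit alone does not show that three samples fail. Each instant of the path is a whole layer of $m$ points, built from the previous layer. Where two strands cross, the fine structure of the layers could reveal which continuation is the true one. This does happen for single-parent networks when the learner knows which nodes share a layer (Section 5.3). Our main task is to show that averaging over even two parents erases enough of this information, at every width.

**Contribution:** For the random ensembles above, with $S\ge2$, a centered top layer and $L\to\infty$, we prove the following.

- (I) A fixed number $N$ of samples gives average error $o(L)$ if and only if $N\ge4$ and $L/m\to\infty$.
- (II) For non-sparse networks and arbitrary $N$, the condition is that eventually $N\ge4$, and $NL/m\to\infty$.
- (III) For fixed $N\ge5$ and $m\le L$, we determine the exponent of the largest error over all nodes.

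All our estimators run in polynomial time.

**Outline:** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the threshold theorem and its ingredients. Section 5 treats three related tasks, and Section 6 lists open questions. Full proofs are in the Appendix.

## 2 Related Work

Averaging networks have equal noise variances, so their graphs are identifiable by Peters and Bühlmann [2]. For $M$ nodes, Gao, Tai and Aragam [3] show that order $S\log(M/S)$ samples are optimal when the condition number and the minimum edge strength are fixed. Daskalakis, Kandiros and Yao [4] remove the condition number, and find a causal order from $O(b^{-4}S\log(M/S))$ samples, where $b$ is the smallest edge weight. These results are exact and worst-case, and their sample sizes grow with $M$. Ours is approximate and average-case, and its sample size is four.

Reisach et al. [5, 6] observe that random networks can often be sorted well by simple statistics such as the variance. Ver Steeg et al. [7] give a Fano bound for latent factor models that stays bounded as the dimension grows. We know of no earlier exact sample threshold for ordering a layered network.

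The closest idea comes from probability. Brownian motion has no double points in dimension four and above [8]. Pemantle, Peres, Pitman and Yor [9] note that its path is then determined by its range, whereas in dimension three a loop can be reversed without changing the occupation measure. The critical dimension is therefore classical.

Loop reversal does not carry over to networks, because for $m\ge2$ the transition density between layers is not symmetric. We instead exchange two blocks of layers between interleaved crossings. This move is borrowed from Ukkonen's work on reconstructing strings from substrings [10]. Finally, the recovery of dynamics from unordered observations is studied in [11, 12], with an emphasis on algorithms and identifiability.

## 3 Problem Formulation

There are $M=mL$ positions $(t,i)$, with $1\le t\le L$ and $1\le i\le m$. We number the layers from the top. Each position independently draws a parent set $\pi$, uniformly among the nonempty subsets of the previous layer of size at most $S$. We exclude the empty set because its average is undefined. Except in Section 5.3, we assume $S\ge2$. The *non-sparse* ensemble is the case $S\ge m$.

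Let $w=\mathbf 1_\pi/|\pi|$, and let $W_t$ be the $m\times m$ matrix whose rows are these vectors for layer $t$. The $N$ samples of layer $t$ form a matrix $X^t\in\mathbb R^{m\times N}$, given by

$$X^0=0,\qquad X^t=W_tX^{t-1}+\varepsilon^t,$$

where the entries of the $\varepsilon^t$ are independent standard Gaussians. This is the model of [1, Section 5.4] with zero prior means and unit noise.

The positions receive names through a uniformly random bijection. The learner knows $m$, $L$ and $S$, and sees the row $x_v\in\mathbb R^N$ of each name $v$. It outputs an estimate $\hat\ell(v)\in[0,L]$ of the layer $\ell(v)$. We put

$$\mathrm{err}=\frac1{ML}\sum_v|\hat\ell(v)-\ell(v)|,\qquad \mathcal R=\inf_{\hat\ell}\mathbb E[\mathrm{err}].$$

If $\mathrm{err}\to0$, then sorting by $\hat\ell$ misorders a vanishing fraction of the pairs of nodes. Limits are taken as $L\to\infty$, with $m$ and $S$ depending arbitrarily on $L$.

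Two parameters describe the ensemble:

$$\kappa=\mathbb E\frac1{|\pi|}-\frac1m,\qquad \nu=\frac1{1-\kappa}.$$

For $S=2$ we have $\mathbb E|\pi|^{-1}=\frac12+\frac1{m+1}$, and larger $S$ only lowers this value. Hence $\kappa\le\frac12$ and $\nu\le2$. In the non-sparse ensemble, $\mathbb E|\pi|^{-1}\le2\,\mathbb E(|\pi|+1)^{-1}\le4/(m+1)$, so $\kappa\le3/m$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. We write $\bar X^t$ for the mean of the rows of $X^t$, and call $Y^t=\Pi X^t$ the *shape* of layer $t$. We also put $Z^t=X^t-\mathbf 1\bar X^{t-1}$. Given the past and $Y^t=y$, the rows of $Z^{t+1}$ are independent with density

$$f_y(z)=\mathbb E_w\,\varphi(z-w^\top y),$$

where $\varphi$ is the standard Gaussian density on $\mathbb R^N$.

The positive constants $c$ and $C$ never depend on $m$, $S$ or $L$. They may depend on $N$ when $N$ is fixed. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_p$ for $L^p$ norms of random variables.

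## 4 Main Results

The first lemma describes the cloud of points at large scales.

**Lemma 1 (Brownian limit).** *Fix $N$ and $p$. Then $\|Y_i^t\|_p\le C_p$ and $\|\bar X^t-\bar X^s\|_p\le C_p\sqrt{|t-s|/m}$. Moreover, the process $\sqrt{m/(\nu L)}\,\bar X^{\lfloor\tau L\rfloor}$, $\tau\in[0,1]$, converges in law to standard Brownian motion $B$ in $\mathbb R^N$.*

The second lemma controls the fine structure. Let $H^2(f,g)=1-\int\sqrt{fg}$ be the squared Hellinger distance.

**Lemma 2 (Layers look alike).** *Let $N=3$, and let $g$ be the density of $\mathcal N(0,\nu I_3)$. For all $S\ge2$ and $t\ge m$,*

$$\mathbb E\,H^2(f_{Y^t},g)\le C/m.$$

The rate $1/m$ is what we need. It says that all $m$ points of a layer together cannot reliably distinguish the shape of the true previous layer from an independent shape.

**Theorem 1 (Sample threshold for ordering).** *Consider the model of Section 3 with $S\ge2$ and $L\to\infty$.*

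- *(A) If $N$ is fixed, then $\mathcal R\to0$ if and only if $N\ge4$ and $L/m\to\infty$.*
- *(B) In the non-sparse ensemble, let $N$ depend arbitrarily on $L$. Then $\mathcal R\to0$ if and only if $N\ge4$ for all large $L$ and $NL/m\to\infty$.*
- *(C) There are absolute constants $c$ and $L_0$ such that, if $N\le3$ and $L\ge\max(L_0,6m)$, every learner has $\mathrm{err}\ge1/18$ with probability at least $c$. This holds even if the learner is told which nodes share a layer.*

*Proof Sketch.* With four samples, we cut the cloud at a node and count the points that remain attached to the origin. With many samples, we project each node on the centroid of the cloud. With three samples, the path of layer means has two interleaved crossings with positive probability. Exchanging two blocks of layers between them leaves the observations unchanged. By Lemma 2, a positive proportion of these exchanges cost only a constant factor in likelihood. For wide networks it is enough to exchange two nodes. $\square$

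The crossings depend on the data, so we cannot fix a pair of hypotheses in advance. We handle this by combining Le Cam's two-point argument with the second moment method.

**Lemma 3 (Switching bound).** *Let the full state $\omega$, hidden and observed, have a positive density $p$ with respect to a reference measure. Let $\Phi_q$, $q\in\mathcal Q$, be finitely many bijections that preserve this measure and the observation. Suppose there are an involution $q\mapsto q'$ and events $A_q$ with $\Phi_{q'}=\Phi_q^{-1}$ and $\Phi_qA_q=A_{q'}$. Suppose also that no output succeeds for both $\omega$ and $\Phi_q\omega$. Put*

$$V=\sum_{q}\mathbf 1_{A_q}\min\{1,\ p(\Phi_q\omega)/p(\omega)\}.$$

*Then every learner fails with probability at least $(\mathbb EV)^2/(4\,\mathbb EV^2)$.*

## 5 Implications for Related Learning Tasks

### 5.1 Locating every node

Theorem 1 allows a few nodes to be badly misplaced. The next result shows how further samples reduce the largest error.

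**Theorem 2 (Error at the worst node).** *Fix $N\ge5$, let $S\ge2$ and $m\le L$, and put $\Delta=m(L/m)^{2/(N-2)}$.*

- *(A) For every $\epsilon>0$, a polynomial-time learner achieves $\max_v|\hat\ell(v)-\ell(v)|\le L^\epsilon\Delta$ with probability tending to one.*
- *(B) For $L\ge2$, every learner has $\max_v|\hat\ell(v)-\ell(v)|\ge c\Delta$ with probability at least $c$.*

**Remarks:** For bounded width, five samples locate every node to within $L^{2/3+o(1)}$ layers, and six to within $L^{1/2+o(1)}$. Sorting by variance is not consistent for any fixed $N$. By Lemma 1, in a deep network it amounts to sorting by $|B_\tau|$, which is not monotone in $\tau$.

### 5.2 Recovering parent sets

A routine application of Fano's inequality shows that depth does not make the parent sets accessible.

**Proposition 1.** *Let $k\ge2$ be the number of admissible parent sets. Even when all positions are known, the parent set of a given node below the top layer can be guessed with probability at most $(N+2)/(2\log_2k)$.*

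**Remarks:** If $m\to\infty$ and $L/m\to\infty$, four samples order almost all pairs of nodes correctly, while they recover only a vanishing fraction of the parent sets.

### 5.3 Networks with one parent per node

Theorem 1(C) needs the assumption $S\ge2$.

**Proposition 2.** *Let $S=1$, $L=m^2$ and $N=3$. A learner that is told which nodes share a layer can locate every node to within $O(L^{0.9})$ layers, with probability tending to one.*

**Remarks:** With one parent per node, a layer keeps a recognizable imprint of the previous layer, and this resolves the crossings.

## 6 Conclusion

In deep random averaging networks with $S\ge2$ and a centered top layer, the order can be recovered approximately from four samples and not from three. We have not determined how fast $\mathcal R$ tends to zero at $N=4$, or whether the factor $L^\epsilon$ in Theorem 2 can be removed. The threshold for wide sparse networks with growing $N$ also remains open.

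## Appendix

### Preliminaries

Write $G$ for the graph, and $\mathcal F_t$ for the history of weights and noise up to layer $t$. Let $\tilde w=w-\mathbf 1/m$ and $\tilde W_t=W_t\Pi$. By symmetry, $\mathbb E\tilde w=0$ and $\mathbb E\tilde w\tilde w^\top=\kappa'\Pi$. Here $\kappa'=\kappa/(m-1)$, with $\kappa'=0$ if $m=1$. We have

$$Z^t=\tilde W_tY^{t-1}+\varepsilon^t,\qquad Y^t=\Pi Z^t,\qquad \bar X^t-\bar X^{t-1}=\bar Z^t.$$

Given $\mathcal F_{t-1}$, the rows of $Z^t$ are i.i.d. and centered, with covariance $Q_t=I+\kappa'(Y^{t-1})^\top Y^{t-1}$. Therefore

$$\mathbb E[Q_{t+1}\mid\mathcal F_{t-1}]=I+\kappa Q_t,\qquad \mathbb EQ_t\preceq\nu I.\tag{1}$$

Let $\mathcal G$ be the $\sigma$-field generated by $G$ and all the $\Pi\varepsilon^t$. Every shape is $\mathcal G$-measurable. The vectors $\eta_t=\sqrt m\,\bar\varepsilon^t$ are i.i.d. standard Gaussians, independent of $\mathcal G$, and

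$$\sqrt m\,\bar X^t=\eta_1+\dots+\eta_t+(\text{a }\mathcal G\text{-measurable vector}).\tag{2}$$

We use two standard inequalities. First, let $\xi_1,\dots,\xi_k\in\mathbb R^N$ be jointly Gaussian with covariance $\Sigma\otimes I_N$ and any mean. Then

$$\Pr\{\max_j|\xi_j|\le1\}\le e^{k/2}\,\mathbb Ee^{-\sum_j|\xi_j|^2/2}\le e^{k/2}\det(I+\Sigma)^{-N/2}.\tag{3}$$

Second, any two densities satisfy [15, Section 2.4]

$$\int\min(P,P')\ge\tfrac12\Big(\int\sqrt{PP'}\Big)^2\ge\tfrac12e^{-\mathbb{KL}(P\|P')}.\tag{4}$$

### Proofs for Main Results

*Proof of Lemma 1.* For the moment bounds, take $N=1$, $p$ even and $m\ge2$; the case $m=1$ is a Gaussian random walk. Let $a_t=\|X^t_1-X^t_2\|_p$.

Condition on layer $t-1$ and on the sizes of the two parent sets. The mean of a sample drawn without replacement is dominated in convex order by the mean of one drawn with replacement [13, Theorem 4]. The latter decreases in convex order as the sample grows. Let $\xi$ be the difference of two independent uniform picks from the layer, and let $\xi'$ be an independent copy.

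The difference of the two parent averages then has $p$-th moment at most $\mathbb E\xi^p$. If both sets have size at least two, the bound improves to $\mathbb E((\xi+\xi')/2)^p\le\frac12\mathbb E\xi^p$, since the odd terms of the binomial expansion vanish. Both sizes are at least two with probability at least $1/9$. Hence

$$a_t\le(17/18)^{1/p}a_{t-1}+C_p.$$

So $a_t$ is bounded, and so are $\|Y^t_i\|_p$ and $\|Z_i^t\|_p$. Next, $\bar X^t-\bar X^s$ is a sum of $m|t-s|$ martingale differences of the form $Z^r_i/m$. Burkholder's inequality gives the second bound.

Now fix $N$. The rescaled increments $\sqrt{m/(\nu L)}\,\bar Z^t$ have fourth moments $O(L^{-2})$ and conditional covariances $Q_t/(\nu L)$. By (1) and the moment bounds, the matrices $Q_{t+1}-\kappa Q_t-I$ are martingale differences bounded in $L^2$. Summing them shows that $\sum_{t\le\tau L}Q_t/(\nu L)\to\tau I$ in probability. A martingale array with these two properties converges to Brownian motion [14, Theorem 7.1.4]. $\square$

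*Proof of Lemma 2.* Since $H^2\le1$, we may assume that $m$ is large.

**Step 1: $\mathrm{Var}(1/|\pi|)\le C/m$.** For $2\le k\le\min(S,m)$, the probability of size $k-1$ is $k/(m-k+1)$ times that of size $k$. If $S\le m/4$, this gives

$$\mathbb E\Big(\frac1{|\pi|}-\frac1S\Big)^2\le\sum_{j\ge1}\Big(\frac{2S}m\Big)^j\frac{j^2}{S^2}\le\frac Cm.$$

If $S>m/4$, then $\Pr\{|\pi|\le m/8\}$ is exponentially small, so $\mathbb E|\pi|^{-2}\le C/m^2$.

**Step 2: the covariance given the graph.** Let $\Gamma^t$ be the covariance of one column of $Z^t$ given $G$. Then $\Gamma^1=I$ and $\Gamma^t=\tilde W_t\Gamma^{t-1}\tilde W_t^\top+I$, with $\tilde W_t$ independent of $\Gamma^{t-1}$. Put $d_t=\|\Gamma^t_{11}-\nu\|_2$ and $o_t=\|\Gamma^t_{12}\|_2$. By exchangeability, these describe all diagonal and all off-diagonal entries. We have

$$\Gamma^t_{11}-\nu=\nu(|\tilde w|^2-\kappa)+\tilde w^\top(\Gamma^{t-1}-\nu I)\tilde w.$$

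Here $|\tilde w|^2=1/|\pi|-1/m$, $\mathbb E|\tilde w|^4\le\kappa\le\frac12$ and $\sum_i|\tilde w_i|\le2$. Minkowski's inequality and Step 1 give

$$d_t\le Cm^{-1/2}+0.71\,d_{t-1}+4\,o_{t-1}.$$

Also $o_t^2\le\kappa'^2\,\mathbb E|\Gamma^{t-1}|^2$ and $\kappa'm\le0.6$, so

$$o_t\le m^{-1/2}(2+d_{t-1})+0.6\,o_{t-1}.$$

For large $m$, the quantity $e_t=d_t+20o_t$ therefore satisfies $e_t\le0.8\,e_{t-1}+Cm^{-1/2}$, with $e_1\le1$. Thus $e_t\le Cm^{-1/2}$ for $t\ge m$.

**Step 3: a truncated $\chi^2$ computation.** For fresh independent weight vectors $w$ and $w'$, let

$$\delta=1+\tilde w^\top\Gamma^t\tilde w-\nu,\qquad \delta'=1+\tilde w'^\top\Gamma^t\tilde w'-\nu,\qquad \gamma=\tilde w^\top\Gamma^t\tilde w'.$$

By Step 2 at time $t+1$, each has second moment at most $C/m$. Also $\mathbb E\gamma=0$.

Call $w$ *good* if $|\delta|\le1/4$. Let $\beta$ be the probability, given $G$, that $w$ is not good. Then $\mathbb E\beta\le C/m$. The function $\tilde f(z)=\mathbb E_w[\mathbf 1_{\rm good}\,\varphi(z-w^\top Y^t)]$ is at most $f_{Y^t}$ and has mass $1-\beta$. Hence

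$$2H^2(f_{Y^t},g)\le\int\Big(\sqrt{\tilde f}-\sqrt g\Big)^2+\beta\le\int\frac{\tilde f^2}g-1+3\beta.\tag{5}$$

Condition on $G$, $w$ and $w'$. In each coordinate, the expectation of $\varphi(z-w^\top Y^t)\varphi(z-w'^\top Y^t)$ is the density at $(z,z)$ of a centered Gaussian pair with variances $\nu+\delta$, $\nu+\delta'$ and covariance $\gamma$. Dividing by the $\mathcal N(0,\nu)$ density and integrating gives $\nu/\sqrt{(\nu-\gamma)^2-\delta\delta'}$, provided the radicand is positive.

If $w$ and $w'$ are good, Cauchy–Schwarz gives $|\gamma|\le\nu-3/4$, so the radicand is at least $1/2$. Taylor's theorem now yields

$$\mathbb E\int\frac{\tilde f^2}g=\mathbb E\Big[\mathbf 1_{\rm both\ good}\Big(\big(1-\tfrac\gamma\nu\big)^2-\tfrac{\delta\delta'}{\nu^2}\Big)^{-3/2}\Big]\le1+\frac3\nu\,\mathbb E[\gamma\mathbf 1_{\rm both\ good}]+C\,\mathbb E[\gamma^2+|\delta\delta'|].$$

Since $\mathbb E\gamma=0$, the middle expectation is at most $(2\,\mathbb E\beta\cdot\mathbb E\gamma^2)^{1/2}\le C/m$. The last term is also at most $C/m$. Substituting into (5) finishes the proof. $\square$

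*Proof of Lemma 3.* We may assume that the learner is deterministic. Let $F$ be its failure indicator, so that $F+F\circ\Phi_q\ge1$. Then

$$\mathbb EV\le\sum_q\int_{A_q}(F+F\circ\Phi_q)\min(p,\ p\circ\Phi_q)=2\,\mathbb E[FV].$$

For the equality, change variables by $\Phi_q$ in the second term and reindex by $q'$. The claim follows by Cauchy–Schwarz. $\square$

*Proof of Theorem 1(C).* A learner may discard samples, so we take $N=3$. The state consists of $X^1,\dots,X^L$ and the naming, with the graph integrated out. Its density is proportional to

$$\prod_tk(X^{t-1},X^t),\qquad k(x,x')=\prod_{i=1}^mf_{\Pi x}(x'_i-\bar x).$$

**Step 1: the exchanges.** Let $q=(q_1,q_2,q_3,q_4)$ range over the integer points of $[L/6,L/5]^4$. Denote its partial sums by $s_1<s_2<t_1<t_2$. The map $\Phi_q$ exchanges the blocks of layers $(s_1,s_2]$ and $(t_1,t_2]$, together with their names, and keeps the order inside each block. Its inverse is $\Phi_{q'}$ with $q'=(q_1,q_4,q_3,q_2)$. It preserves both the observations and the partition into layers.

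Put $h_j=\bar X^{t_j}-\bar X^{s_j}$ and $A_q=\{|h_1|,|h_2|\le m^{-1/2}\}$. Then $\Phi_qA_q=A_{q'}$. The map moves at least a third of the nodes by at least $L/3$ layers. So no output has $\mathrm{err}<1/18$ for both states. By Lemma 3, it suffices to show that $\mathbb EV\ge cL$ and $\mathbb EV^2\le CL^2$.

Only four transitions change. The likelihood ratio is $\Lambda_1\Lambda_2$, where, writing $(s,t,h)$ for $(s_j,t_j,h_j)$,

$$\Lambda_j=\prod_{i=1}^m\frac{f_{Y^t}(Z_i^{s+1}-h)\,f_{Y^s}(Z_i^{t+1}+h)}{f_{Y^s}(Z_i^{s+1})\,f_{Y^t}(Z_i^{t+1})}.$$

With $\Xi_t=(Y^t,Z^{t+1})$, we write $\min(1,\Lambda_j)=J(\Xi_s,\Xi_t,h)$. Note that $\min(1,\Lambda_1\Lambda_2)\ge\min(1,\Lambda_1)\min(1,\Lambda_2)$.

**Step 2: independent junctions.** Suppose for now that $\Xi_s$ and $\Xi_t$ are independent, and that $h$ is deterministic with $|h|\le m^{-1/2}$. Let

$$\alpha=\int\sqrt{f_{Y^s}(z)f_{Y^t}(z-h)}\,dz.$$

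By (4), $\mathbb E[J\mid Y^s,Y^t]\ge\frac12\alpha^{4m}$.

Since $s,t\ge m$, Lemma 2 applies. Together with $H^2(g,g(\cdot-h))\le1/(8m)$ and the triangle inequality, it gives $\alpha\ge1-C/m$ with probability at least $1/2$. This settles large $m$. For bounded $m$, Lemma 1 shows that all rows of both shapes are bounded by a constant with probability at least $1/2$, and then $\alpha\ge c$. In both cases $\mathbb EJ\ge c_1$, an absolute constant.

**Step 3: the junctions are nearly independent.** Let $r<t$. Start a second shape chain from an independent copy of $Y^r$, using the same weights and noise. At each step the difference of the two shapes is multiplied by $\Pi\tilde W$. This multiplies its expected squared norm by $(m-1)\kappa'\le\frac12$.

Given everything except $\varepsilon^t$, the two versions of $Y^t$ are standard Gaussians on the same subspace. The expected squared distance between their means is at most $Cm2^{-(t-r)}$. So the joint law of $Y^t$ and the history $\mathcal F_r$ is within $C\sqrt m\,2^{-(t-r)/2}$ of the product law in total variation. The same holds for $\Xi_t$, since $Z^{t+1}$ depends on the past only through $Y^t$.

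The four junctions are at least $L/6\ge m$ layers apart. Hence, for large $L$ and all deterministic $z_1,z_2$ in the unit ball,

$$\mathbb E\prod_{j=1}^2J\big(\Xi_{s_j},\Xi_{t_j},z_j/\sqrt m\big)\ge c_1^2/2.\tag{6}$$

**Step 4: first moment.** Condition on $\mathcal G$ and on $\eta_{s_1+1},\eta_{s_2+1},\eta_{t_1+1},\eta_{t_2+1}$. This determines the four $\Xi$'s. By (2), the vector $\sqrt m(h_1,h_2)\in\mathbb R^6$ is then Gaussian with covariance

$$\begin{pmatrix}q_2+q_3-2&q_3-1\\ q_3-1&q_3+q_4-2\end{pmatrix}\otimes I_3.$$

For large $L$ its eigenvalues lie in $[L/7,L]$. The conditional mean $\mu$ satisfies $\mathbb E|\mu|^2\le CL$, by Lemma 1 and Jensen's inequality.

Choose a constant $K$ with $\Pr\{|\mu|>K\sqrt L\}\le c_1^2/4$. Outside this event, the conditional density is at least $cL^{-3}$ on the product of the two unit balls. Discarding the event lowers (6) by at most $c_1^2/4$. Integrating over $z_1$ and $z_2$ shows that each $q$ contributes at least $cL^{-3}$ to $\mathbb EV$. There are at least $cL^4$ values of $q$, so $\mathbb EV\ge cL$.

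**Step 5: second moment.** This is the usual moment computation for intersections of two walks. Let $r=\lfloor L/2\rfloor$, and let $U$ count the pairs $s\le r\le t$ with $|\bar X^t-\bar X^s|\le m^{-1/2}$. Then $V\le U^2$.

Take any four such pairs of indices. Given $\mathcal G$, their gaps, multiplied by $\sqrt m$, have covariance $(\Sigma_-+\Sigma_+)\otimes I_3$. Here $\Sigma_-$ is the covariance of a standard Gaussian walk at the four times $r-s$, and $\Sigma_+$ is its covariance at the four times $t-r$. The determinant of $I+\Sigma_-+\Sigma_+$ is at least that of either $I+\Sigma_\pm$. By (3), all four pairs are counted with probability at most

$$C\det(I+\Sigma_-)^{-3/4}\det(I+\Sigma_+)^{-3/4}.$$

Let $g_1,\dots,g_4$ be the spacings of the sorted times, starting from zero. Multiplying successive conditional variances gives $\det(I+\Sigma_\pm)\ge\prod_j(1+g_j)$. Therefore

$$\mathbb EV^2\le\mathbb EU^4\le C\Big(\sum_{n=0}^L(1+n)^{-3/4}\Big)^8\le CL^2.\qquad\square$$

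The remaining lower bounds use the cost of exchanging two nodes.

**Lemma 4 (Exchanging two nodes).** *Let $u$ and $v$ be positions in layers $s<t$. There are vectors $a,b\in\mathbb R^M$, depending only on $G$, with the following properties. In a sample with noise vector $\varepsilon$, we have $x_u-x_v=\langle a,\varepsilon\rangle$. Exchanging $x_u$ and $x_v$ changes the log-likelihood of that sample, given $G$, by*

$$\langle a,\varepsilon\rangle\langle b,\varepsilon\rangle-\tfrac12\langle a,\varepsilon\rangle^2|b|^2.$$

*Moreover, $\langle a,b\rangle=2$ and $|a|^2\ge(t-s)/m$. Both $(|a|^2-2)_+$ and $(|b|^2-2)_+$ have mean at most $12(\kappa+(t-s)/m)$.*

*Consequently, if $L\ge2$ and $N(\kappa+L/m)\le K$, then $\mathcal R\ge c(K)>0$.*

*Proof.* Let $W$ be the $M\times M$ weight matrix, so that $\varepsilon=(I-W)x$. With $e_u,e_v$ the coordinate vectors, put $a=(I-W)^{-\top}(e_u-e_v)$ and $b=(I-W)(e_u-e_v)$. Then $\langle a,b\rangle=2$. The exchange replaces $\varepsilon$ by $\varepsilon-\langle a,\varepsilon\rangle b$, which gives the formula.

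We have $|b|^2=2+|We_u|^2+|We_v|^2+2W_{vu}$. The last three terms have total mean at most $2\kappa+4/m$.

Next, $|a|^2=\mathrm{Var}(x_u-x_v\mid G)$, which is at least $(t-s)/m$ by (2). Write $x_u=P_u+\varepsilon_u$ and $x_v=P_v+\varepsilon_v$, where $P$ denotes the parent average. Since $\mathrm{Cov}(\varepsilon_u,P_v\mid G)\ge0$, we get $|a|^2\le2+\mathrm{Var}(P_u-P_v\mid G)$. Now $P_u=\bar X^{s-1}+w^\top Y^{s-1}$, and similarly for $v$. By (1), $\mathbb E(w^\top Y^{s-1})^2\le2\kappa$ and $\mathbb E(\bar X^{t-1}-\bar X^{s-1})^2\le2(t-s)/m$. This gives the stated mean.

For the last claim, let $\Phi$ exchange the values and the names at $u$ and $v$, keeping $G$ fixed. Given $G$, the divergence between the law of the state and its image is $\frac N2(|a|^2|b|^2-4)$. By Markov's inequality, this is at most $C(K)$ with probability at least $1/2$. So (4) gives $\int\min(p,p\circ\Phi)\ge c(K)$.

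The errors at the two positions, summed over a state and its image, total at least $2(t-s)$. Hence the expected sum of the errors at $u$ and $v$ is at least $c(K)(t-s)$. Averaging over all pairs of positions proves the claim. $\square$

*Proof of Theorem 1(A) and (B).*

**Necessity.** If the stated condition fails, then along a subsequence either $NL/m$ is bounded, or $N\le3$ and $L\ge6m$. Part (C) covers the second case. In the first case $N\kappa$ is bounded too, because $N$ is fixed in (A) and $\kappa\le3/m$ in (B). So Lemma 4 applies.

**Sufficiency when $N\ge4$ and $L/m\to\infty$.** Keep four samples, and rescale the points to $\tilde x_v=\sqrt{m/(\nu L)}\,x_v$. Fix $r,\rho>0$ and an integer $n$, and draw $n$ reference nodes independently and uniformly. If $|\tilde x_v|\le r$, output $\hat\ell(v)=0$. Otherwise:

1. Delete the reference points within distance $r$ of $\tilde x_v$.
2. Among the remaining reference points and the origin, join all pairs within distance $\rho$.
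3. Output $L/n$ times the number of reference points connected to the origin.

Take $v$ uniform. By Lemma 1 and $m/L\to0$, the pairs $(\ell/L,\tilde x)$ of $v$ and the reference nodes converge jointly to $(\tau_j,B_{\tau_j})_{j=0}^n$. Here the $\tau_j$ are independent and uniform on $[0,1]$. The loss is a bounded function of these pairs, and it is almost surely continuous at the limit. So $\mathbb E[\mathrm{err}]$ converges to the risk of the same rule on Brownian data.

Define $\theta(r)=\max\{|\tau-\tau'|:|B_\tau-B_{\tau'}|\le r\}$. In $\mathbb R^4$ the path $B$ is almost surely injective [8], so $\theta(r)\to0$ as $r\to0$. By continuity, there is a random $\zeta>0$ such that all reference points with times within $\zeta$ of $\tau_0$ are deleted.

If $\theta(\rho)<\zeta$, no link crosses this interval, so only times below $\tau_0$ are reached. For large $n$, reference points that are consecutive in time lie within distance $\rho$. So all times below $\tau_0-\theta(r)$ are reached. In the remaining case $|B_{\tau_0}|\le r$, we have $\tau_0\le\theta(r)$.

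Letting $n\to\infty$ and then $\rho\to0$ gives $\limsup\mathcal R\le\mathbb E\,\theta(r)$. This tends to zero with $r$.

**Sufficiency in the rest of (B).** Passing to subsequences, we may assume $N\to\infty$. Let $\tilde c$ be the centroid of all the rescaled points, and put $T_v=\langle\tilde x_v,\tilde c\rangle/N$. Fix $\tau\in(0,1]$, and let $v$ be uniform in layer $t=\lceil\tau L\rceil$. We claim that $T_v\to\tau-\tau^2/2$ in probability.

Given $G$, the $N$ coordinates are i.i.d. centered Gaussians. Variances and covariances below refer to one coordinate. Write $\tilde x_v=A+\tilde Y_v$, where $A$ is the rescaled layer mean.

By Lemma 1, one coordinate of $(A,\tilde c)$ converges in law to $(B_\tau,\int_0^1B)$. For $\xi=A\pm\tilde c$, we have $\mathbb Ee^{i\lambda\xi}=\mathbb Ee^{-\lambda^2\mathrm{Var}(\xi\mid G)/2}$. By the continuity theorem for Laplace transforms, $\mathrm{Var}(\xi\mid G)$ converges in probability to the limiting variance. Hence $\mathrm{Cov}(A,\tilde c\mid G)\to\tau-\tau^2/2$.

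With $\Gamma^t$ as in the proof of Lemma 2,

$$\sum_i\mathrm{Cov}(Y_i^t,\tilde c\mid G)^2\le\lambda_{\max}(\Gamma^t)\,\mathrm{Var}(\tilde c\mid G).$$

Here $\lambda_{\max}(\Gamma^t)\le1+\mathrm{tr}(\Gamma^t-I)$, which has mean at most $1+2m\kappa\le7$. Thus $\mathrm{Cov}(\tilde Y_v,\tilde c\mid G)^2=O_P(1/L)$. Finally,

$$\mathrm{Var}(T_v\mid G,v)\le\frac2N\mathrm{Var}(\tilde x_v\mid G,v)\,\mathrm{Var}(\tilde c\mid G)=O_P\Big(\frac1N+\frac m{NL}\Big).$$

This proves the claim. Clip $T_v$ to $[0,\frac12]$ and output $L(1-\sqrt{1-2T_v})$. Dominated convergence in $\tau$ gives $\mathcal R\to0$. $\square$

### Proofs for Related Learning Tasks

*Proof of Theorem 2(A).* Treat the origin as a node of layer $0$. Put

$$K=L^{\epsilon/8},\qquad\Delta_1=K^4\Delta,\qquad r=2K\sqrt{\Delta_1/m},\qquad\Delta_2=Kmr^2=4K^7\Delta.$$

The following three statements hold with probability tending to one.

(i) *All pairs satisfy $|x_u-x_v|\le K\sqrt{1+|\ell(u)-\ell(v)|/m}$.* This follows from Lemma 1 with $p$ large, Markov's inequality, and a union bound over $O(L^4)$ pairs.

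(ii) *If $|x_u-x_v|\le2K$, then $|\ell(u)-\ell(v)|\le\Delta_1$.* Suppose a pair violates this, and round both layers down to multiples $jm$ and $km$ of $m$. By (i), the first nodes of these two layers are within $5K$ of each other, and $|j-k|\ge\Delta_1/(2m)$. By (2), this has probability at most $CK^N|j-k|^{-N/2}$ for given $j$ and $k$. The sum over $j$ and $k$ is at most

$$CK^N(L/m)(\Delta_1/m)^{1-N/2}=CK^{4-N}\to0.$$

(iii) *No run of $\lfloor\Delta_2\rfloor$ consecutive layers has all its means in a ball of radius $2r$.* Such a run contains $cK$ disjoint stretches of $\lceil100mr^2\rceil$ steps. Given $\mathcal G$, their increments are independent by (2), and each has norm at most $4r$ with probability at most $1/2$. So (iii) fails with probability at most $2L\cdot2^{-cK}$.

The learner joins all pairs of points within distance $2K$. For a node $v$, let $\mathcal C_v$ be its connected component among the points within distance $r$ of $x_v$. The learner deletes $\mathcal C_v$ and outputs $1/m$ times the number of nodes still connected to the origin. It outputs zero if the origin was deleted.

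By (i), nodes in equal or adjacent layers are joined, and $\mathcal C_v$ contains every node within $\Delta_1$ layers of $v$. By (ii), no link crosses these layers, so no node deeper than $v$ is reached.

Suppose $\mathcal C_v$ contained a node at least $\Delta_2$ layers from $v$. By (ii), every layer in between would be within $\Delta_1$ layers of a node of $\mathcal C_v$. By (i), its mean would be within $2r$ of $x_v$, contradicting (iii). So all layers with index below $\ell(v)-\Delta_2$ are reached. The error is at most $\Delta_2+2$, which is at most $L^\epsilon\Delta$ for large $L$. $\square$

*Proof of Theorem 2(B).* Let $T=\lfloor L/m\rfloor$ and $D=\lceil T^{2/(N-2)}\rceil$. If $T$ is below a constant, the claim follows from Lemma 4, since $\Delta\le L$. So assume $D\le T/4$.

Let $q=(j,k)$ range over $1\le j<k\le T$ with $D\le k-j\le2D$. There are $\Theta(TD)$ such pairs. Let $\Phi_q$ exchange the values and names at $u=(jm,1)$ and $v=(km,1)$, keeping $G$ fixed. Let $A_q=\{|x_u-x_v|\le1\}$. No output has maximum error below $mD/2$ for both states, so Lemma 3 applies with $q'=q$.

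By Lemma 4, with probability at least $1/2$ the graph satisfies $D\le|a|^2\le CD$ and $|b|^2\le C$. For such a graph, $A_q$ has probability at least $cD^{-N/2}$. Given also $x_u-x_v$, the log-likelihood ratio is Gaussian with mean $|x_u-x_v|^2(2/|a|^2-|b|^2/2)$. On $A_q$ it is therefore at least $-C$ with probability at least $1/2$. Hence $\mathbb EV\ge cTD^{1-N/2}\ge c$.

For the second moment, consider two intervals $[j,k]$ and $[j',k']$. Let their overlap have length $o$, and let their remaining parts have lengths $z$ and $z'$. Given $\mathcal G$, the two differences have covariance $\Sigma\otimes I_N$, where

$$\Sigma=\begin{pmatrix}o+z&o\\o&o+z'\end{pmatrix},\qquad\det(I+\Sigma)\ge D\,(1+\max(z,z')).$$

If $o=0$, this determinant is at least $D^2$. If $o>0$, then $\max(z,z')\ge\max(|j-j'|,|k-k'|)$. By (3),

$$\mathbb EV^2\le C(TD^{1-N/2})^2+CTD^{1-N/2}\sum_{i,i'\in\mathbb Z}\big(1+\max(|i|,|i'|)\big)^{-N/2}\le C,$$

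where the series converges because $N\ge5$. Since $mD/2\ge c\Delta$, Lemma 3 gives the claim. $\square$

*Proof of Proposition 1.* The posterior of the parent set $\pi$ at $(t,i)$ depends on the data only through $X^{t-1}$ and $Z_i^t$. Also, $\pi$ is independent of $X^{t-1}$. So the mutual information between $\pi$ and the data is at most the differential entropy of $Z_i^t$ minus that of $\varepsilon_i^t$. By (1), this is at most $\frac N2\log\nu\le\frac N2\log2$. Fano's inequality gives the claim. $\square$

*Proof of Proposition 2.* Put $K=m^{0.01}$ and $D=\lceil m^{0.9}\rceil$, and treat the origin as layer $0$. Draw an arrow $s\to t$ when every point of layer $t$ is within $K$ of some point of layer $s$. With probability tending to one, all noise vectors have norm at most $K$, so every arrow $t\to t+1$ is present.

For $t\ge D$, follow the ancestral lines of 43 nodes of layer $t$ up to layer $t-D+1$. This exposes at most $43D$ parent choices. Each merges two lines with conditional probability at most $43/m$. So 30 or more mergers occur with probability at most $(43^2D/m)^{30}=O(m^{-3})$. With probability tending to one, every such layer therefore has 13 nodes whose lines stay distinct.

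Given the graph and the layers up to $t-D$, these 13 nodes are independent Gaussians with covariance $DI_3$. For $s\le t-D$, each lies within $K$ of layer $s$ with probability at most $CmK^3D^{-3/2}\le Cm^{-0.32}$. So the arrow $s\to t$ has conditional probability $O(m^{-4.16})$. There are $O(m^4)$ pairs, so with probability tending to one no arrow advances by $D$ or more.

To locate layer $t$, delete every layer from which it can be reached by at most $D$ arrows. Then count the layers that can still be reached from the origin. The deleted set contains all layers with index in $[t-D,t]$, and none with index below $t-D^2$. So the count is within $D^2=O(L^{0.9})$ of $t$. $\square$
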